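# Canonical Completions of Coin Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coin system is canonical if the greedy algorithm pays every amount with the fewest coins. Some systems stay non-canonical whatever larger coins are appended, but every system can be repaired if new coins may be inserted anywhere. We ask how many new coins this takes. Fix $m\ge3$ and let $N\to\infty$. We prove that for almost all systems with $m$ types of coins of value at most $N$, the smallest canonical system containing the given one has $(1+o(1))\log\log N/\log\frac{m-1}{m-2}$ types of coins. For every fixed $m\ge4$, we also exhibit exceptional systems that require $\Omega((\log\log N)^2)$ types.

## I. Introduction

Suppose that the cashiers of some country, who always hand over the largest coin that fits, sometimes use more coins than necessary. The mint cannot withdraw the existing denominations, but it can issue new ones. It would like to make the cashiers' habit optimal with as few new denominations as possible.

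Formally, a *coin system* is a set $S=\langle c_1,\dots,c_m\rangle$ of integers $1=c_1<\dots<c_m$. A *representation* of $x$ writes $x$ as a sum of coins, with repetitions allowed. It is *optimal* if it has the fewest terms. The *greedy representation* repeatedly takes the largest coin not exceeding the remaining amount.

### A. Problem Statement

**Definition 1.** A coin system is *canonical* if every greedy representation is optimal.

**Definition 2.** A *completion* of $S$ is a canonical coin system containing $S$. The least cardinality of a completion is denoted by $\operatorname{comp}(S)$.

For example, $\langle1,9,13\rangle$ is non-canonical, since $18=9+9$ is paid greedily with six coins. The system $\langle1,5,9,13\rangle$ is canonical, so $\operatorname{comp}(\langle1,9,13\rangle)=4$.

A completion always exists, namely $\langle1,2,\dots,c_m\rangle$. Is $\operatorname{comp}(S)$ bounded in terms of $m$? If not, how fast does it grow with the values of the coins?

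### B. Related Work

Chang and Gill [3] and Kozen and Zaks [8] bounded the smallest amount on which the greedy algorithm can fail. Pearson [10] gave an $O(m^3)$ test for canonicity. Cai [2] gave an $O(m^2)$ test for *tight* systems, in which no amount below the largest coin fails.

Repair by appending larger coins is the subject of the next two theorems. They are proved by Cai [2], by Adamaszek and Adamaszek [1], and by Cowen, Cowen and Steinberg [4].

**Theorem 1.** *If $\langle1,c_2,c_3\rangle$ is non-canonical, then so is every coin system having these as its three smallest coins.*

**Theorem 2.** *The canonical systems with five coins whose four smallest coins form a non-canonical system are exactly $\langle1,2,c,c+1,2c\rangle$ with $c\ge4$.*

Systems with six coins are classified in [12], [13]. Shallit [11] considered adding a denomination in order to lower the average number of coins used. We have found no earlier study of $\operatorname{comp}(S)$.

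Our constructions use the weighted *one-point theorem* of Magazine, Nemhauser and Trotter [9] and of Hu and Lenard [7], which is Lemma 3 below. Section III adapts the two-coin arguments of [1, Section 2]. Splitting a vector into a multiple of a short integer vector and a small remainder is an idea familiar from Frank and Tardos [5]. Lemmas 6 and 7 use standard second-moment techniques of metric number theory [6].

### C. Our Contribution

Throughout, $m\ge3$ is fixed, $N$ is large, and
$$d=m-2,\qquad \lambda=1+\frac1d=\frac{m-1}{m-2}.$$
Logarithms are binary unless a base is shown, and implied constants depend only on $m$. *Almost all* means all but $o(N^{m-1})$ of the $\binom{N-1}{m-1}$ systems with $m$ coins not exceeding $N$. The results are as follows.

- Almost all systems $S$ satisfy
$$\big|\operatorname{comp}(S)-\log_\lambda\log N\big|\le(\log\log\log N)^{O(1)}.$$
In particular, almost all systems $\langle1,a,b\rangle$ need $(1+o(1))\log\log N$ new coins.
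- For $m\ge4$, some systems with $m$ coins not exceeding $N$ have $\operatorname{comp}(S)=\Omega((\log\log N)^2)$.

Section II proves the lower bound, and Section III treats the exceptional systems. Section IV gives three ways of building canonical systems. Section V uses them to prove the upper bound, with one long proof deferred to the Appendix. Section VI lists open questions.

## II. Lower Bound for Almost All Coin Systems

**Theorem 3.** *Almost all systems $S$ satisfy $\operatorname{comp}(S)\ge\log_\lambda\log N-O(\log\log\log N)$.*

The reason is that a long jump between two consecutive coins forces good rational approximations to the ratios of the larger coins. Let $\|x\|$ be the distance from $x$ to the nearest integer.

**Lemma 1.** *Let $A$ be canonical with $n$ coins. Let $v<w$ be consecutive coins, and let $s_0\ge\max(w,2v)$ be a coin. There is an integer $q$ with $1\le q\le2^ns_0/w$ such that $\|qs/s_0\|\le2qv/s_0$ for every coin $s\le s_0$.*

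*Proof.* Let $w=a_1<\dots<a_k$ be the coins that are at least $w$. For $i<k$ put $M_i=\lceil a_{i+1}/a_i\rceil$. The greedy representation of $M_ia_i$ has at most $M_i$ terms, and one of them exceeds $a_i$. Pad it with zeros to exactly $M_i$ terms.

Consider the random walk that moves from $a_i$ to a uniformly chosen one of these terms, and stops at $a_k$ or at any value at most $v$. Each step preserves the expected value. The walk stops almost surely, since it can always move up. Hence
$$a_i=\pi_ia_k+\eta_i,\qquad 0\le\eta_i\le v,$$
where $\pi_i$ is the probability of stopping at $a_k$ when starting from $a_i$.

The transition matrix $R$ on $a_1,\dots,a_{k-1}$ has spectral radius below $1$, so
$$\det(I-R)=\exp\Big(-\sum_{j\ge1}\operatorname{tr}(R^j)/j\Big)\in(0,1].$$
The numbers $\pi_1,\dots,\pi_{k-1}$ solve an integer linear system with matrix $\operatorname{diag}(M_i)(I-R)$. Its determinant $\Delta$, taken to be $1$ if $k=1$, satisfies $1\le\Delta\le\prod M_i\le2^na_k/w$. Every $\Delta\pi_i$ is an integer.

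Let $\pi,\eta$ belong to $s_0$, and put $q=\Delta\pi$. Since $s_0/2\le\pi a_k\le s_0$, we have $1\le q\le2^ns_0/w$. The claim is trivial for $s\le v$. Otherwise let $\pi',\eta'$ belong to $s$, and put $q'=\Delta\pi'\le2q$. Then $|qs-q's_0|=|q\eta'-q'\eta|\le2qv$. ∎

Call $(s_1,\dots,s_d)\in\{0,\dots,s_0-1\}^d$ *generic for $s_0$* if
$$\max_t\|qs_t/s_0\|>(q\log^2s_0)^{-1/d}\quad\text{for all integers }1\le q\le s_0^{1/3}.$$
The *depth* of a coin $c$ is $D(c)=\log(s_0/c)$.

**Lemma 2.** *Let $s_0$ be large and $E=(\log\log s_0)^2$.*

1. *All but a fraction $O(1/\log s_0)$ of the tuples are generic.*
2. *Let $A$ be canonical with at most $E$ coins, among them $s_0$ and the entries of a generic tuple. If $v<w\le s_0$ are consecutive coins and $D(w)\le\frac14\log s_0$, then $D(v)\le\lambda D(w)+3E$.*

*Proof.* (1) Fix $q\le s_0^{1/3}$ and put $\psi=(q\log^2s_0)^{-1/d}$. At most $2\psi s_0+q\le3\psi s_0$ residues $s$ satisfy $\|qs/s_0\|\le\psi$. The sum of $(3\psi)^d$ over $q$ is $O(1/\log s_0)$.

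(2) We may assume $v\le s_0/2$. Lemma 1 gives $q\le2^{E+D(w)}\le s_0^{1/3}$. Genericity then gives $2qv/s_0>(q\log^2s_0)^{-1/d}$. Therefore
$$D(v)<1+\lambda\log q+2\log\log s_0\le\lambda D(w)+3E.\qquad∎$$

*Proof of Theorem 3.* For almost all $S$, the largest coin $s_0$ exceeds $\sqrt N$, and the $d$ coins between $1$ and $s_0$ form a generic tuple. Let $A$ be a completion with $n$ coins. We may assume $n\le E$.

By Lemma 2, the $j$-th coin below $s_0$ has depth at most $3dE\lambda^j$, up to and including the first coin of depth greater than $\frac14\log s_0$. Such a coin exists because $D(1)=\log s_0$. Hence $3dE\lambda^n>\frac14\log s_0$, which gives the bound. ∎

## III. Coin Systems That Need More Coins

**Theorem 4.** *For fixed $m\ge4$ and all large $N$, some system $S$ with $m$ coins not exceeding $N$ has $\operatorname{comp}(S)=\Omega((\log\log N)^2)$.*

Section II forces coins at $\Omega(\log\log N)$ different scales. We show that two large coins at distance one then force a separate coin for every pair of scales.

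*Proof.* We use Lemma 2 with $d=1$ and $s_0=N$. Choose $a$ generic for $N$, and let $S\subseteq[1,N]$ be any system with $m$ coins that contains $1,a,N-1,N$. Let $A$ be a completion with $n$ coins. We may assume $n\le E=(\log\log N)^2$.

If $3E\le D\le\frac14\log N$, Lemma 2 gives a coin of depth in $(D,3D]$. Taking $D=9^iE$, we obtain coins $x_1>\dots>x_k\ge N^{1/4}$ with $k=\Omega(\log\log N)$. The ratios $N/x_1$ and $x_i/x_{i+1}$ are all at least $2^{9n}$.

The *gap after* a coin is its distance to the next coin, or $\infty$ for the largest coin. Since $A$ is canonical, we have the following fact.

> $(*)$ If $y,z$ are coins and $c$ is the largest coin not exceeding $y+z$, then $y+z-c$ is zero or a coin.

*Claim 1. If $x$ and $z<c$ are coins and the gap after $c$ exceeds $x$, then $c-z\ge x/n$.*

Put $t=c-z$. By $(*)$, if $y$ is a coin with $t<y\le x$, then $y-t$ is a coin. So all positive terms of $x,x-t,x-2t,\dots$ are coins, and $x/t\le n$.

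*Claim 2. For each $i$ there are coins $z_i$ and $z_i+1$ with $x_i/(2n)\le z_i\le2^nx_i$.*

There are only $n-1$ finite gaps, so we can choose $\gamma=2^jx_i$ with $1\le j\le n$ such that no gap lies in $(\gamma/2,\gamma]$. Let $v<v'$ be the highest consecutive coins with $f=v'-v\le\gamma$. Then $f\le\gamma/2$, and $f\ge x_i/n$ by Claim 1.

Let $z$ be the least integer with $z\ge f-1$ such that $z$ and $z+1$ are coins. It exists because $N-1$ qualifies. It suffices to show $z<2f$, so suppose $z\ge2f$. Let $c$ be the largest coin not exceeding $v+z+1$. Then $c\ge v'$, so the gap after $c$ exceeds $2f$. Put $z'=v+z-c\in[-1,z-f]$.

- If $z'\ge f-1$, apply $(*)$ to $v+z$ and $v+(z+1)$. It shows that $z'$ and $z'+1$ are coins.
- Otherwise $f-1\le z'+f\le2f-2$. Applied to $v'+z$ and $v'+(z+1)$, $(*)$ shows that $z'+f$ and $z'+f+1$ are coins.

Both cases contradict the minimality of $z$. This proves Claim 2.

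Now fix $i<j$. Let $c$ be the first coin above $z_i$ that is followed by a gap exceeding $x_j$. The fewer than $n$ gaps between $z_i$ and $c$ are each at most $x_j$, and by Claim 1 their sum is at least $x_j/n$. So one of them has length in $[x_j/n^2,x_j]$, and it starts in $[x_i/(2n),2^{n+1}x_i]$.

The length of this gap determines $j$, and its position determines $i$. Hence $n>\binom k2$. ∎

## IV. Building Canonical Coin Systems

Give each coin $c$ a weight $\omega(c)\in\{1,2\}$, and let $g(x)$ be the total weight of the greedy representation of $x$. Call the weighted system *subadditive* if $g(x+y)\le g(x)+g(y)$ for all integers $x,y\ge0$. This holds exactly when greedy representations have minimum weight. For equal weights it means that the system is canonical.

**Lemma 3** ([9], [7]). *Let $W$ be subadditive with largest coin $w$, and let $v>w$ be a new coin. Suppose that an integer $M$ satisfies $Mw\ge v$ and*
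$$\omega(v)+g(Mw-v)\le M\omega(w).$$
*Then $W\cup\{v\}$ is subadditive. In particular, if $W$ is canonical and $Mw-v$ is a sum of fewer than $M$ coins of $W$, then $W\cup\{v\}$ is canonical.*

*Proof.* For $y\ge v$ we have
$$g(y-v)+M\omega(w)=g(y+Mw-v)\le g(y)+g(Mw-v),$$
so $\omega(v)+g(y-v)\le g(y)$. The new greedy weight of $x$ is $\omega(v)\lfloor x/v\rfloor+g(x\bmod v)$. When two amounts are added, let $y$ be the sum of their residues modulo $v$. Subadditivity is immediate if $y<v$, and follows from the last inequality if $y\ge v$. ∎

**Lemma 4.** *Let $W$ be subadditive with largest coin $z$, and let $W'$ be canonical. Give every coin of $zW'=\{zc:c\in W'\}$ weight $1$, including $z$ itself. Then $W\cup zW'$ is subadditive.*

*Proof.* Let $g'$ count greedy coins in $W'$. The new greedy weight of $az+b$, where $0\le b<z$, is $g'(a)+g(b)$. Subadditivity is clear when there is no carry. If $b_1+b_2\ge z$, the carry increases the first term by at most $1$, while
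$$1+g(b_1+b_2-z)\le g(b_1+b_2)\le g(b_1)+g(b_2).\qquad∎$$

The next lemma extends the family in Theorem 2, which is the case $U=W=\langle1,c\rangle$.

**Lemma 5.** *Let $W$ be subadditive. Suppose that the set $U$ of its coins above some threshold has weight $1$, and that all other coins have weight $2$. Then $A=W\cup(U+U)$ is canonical.*

*Proof.* Every $a\in A$ has $g(a)\le2$. So every representation of $x$ in $A$ has at least $\lceil g(x)/2\rceil$ terms.

Let the greedy representation of $x>0$ in $W$ start with $c$, followed by $c'$ if it has a second term. Put $y=c+c'$ if both lie in $U$, and $y=c$ otherwise. Consider any $y'$ with $y<y'\le x$. In the first case its greedy representation contains $c$, $c'$ and a third term. In the second case it contains $c$ and a further term of weight $2$. Either way $g(y')\ge3$, so $y'\notin A$.

Thus the greedy algorithm in $A$ takes $y$. Continuing, it takes the greedy coins from $U$ in pairs and the others singly, and uses exactly $\lceil g(x)/2\rceil$ terms. ∎

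## V. Upper Bound for Almost All Coin Systems

From now on, $\ell=\lceil\log\log\log N\rceil$.

**Theorem 5.** *Almost all systems $S$ satisfy $\operatorname{comp}(S)\le\log_\lambda\log N+\ell^{O(1)}$.*

We reduce this to a statement in which the prescribed amounts only have to be cheap to pay.

**Theorem 6.** *Let $N$ be large and $2^{\ell^2}<u\le N$. For all but $2^{-\ell}u^d$ vectors $r\in\{0,\dots,u-1\}^d$, there is a canonical system $W$ such that:*

1. *its largest coin is $u$, and it contains $1,2,4,\dots,2^\ell$;*
2. *it has at most $\log_\lambda\log N+O(\ell^2)$ coins;*
3. *each $r_t$ is a sum of at most $2\ell^2$ coins.*

Theorem 6 is proved in the Appendix. Both that proof and the reduction use the following lemma. A *$G$-cube* is one of the $G^d$ half-open cubes of side $1/G$ that tile $[0,1)^d$. Integer and fractional parts of vectors are taken coordinatewise.

**Lemma 6.** *Let $F$ be a union of $G$-cubes with measure $\delta>0$. Let $\mathcal P$ be the set of primes in $[P,2P]$, where $P\ge2$. For all $\theta\in[0,1)^d$ outside a set of measure $O(\log^2(GP)/(\delta P))$, at least $\delta|\mathcal P|/2$ primes $p\in\mathcal P$ satisfy $\{p\theta\}\in F$.*

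*Proof.* Put $R=(GP)^{4d}$. Write $1_F-\delta=f_1+f_2$ on the torus, where $f_1$ contains the Fourier frequencies of maximum norm at most $R$. Each cube contributes $O(R^{-1/2})$ to the $L^2$ norm of $f_2$. So $\sum_pf_2(p\theta)$ has norm $O(PG^dR^{-1/2})=O(\sqrt\delta)$.

The Fourier coefficient of $\sum_pf_1(p\theta)$ at $\zeta$ is $\sum_{p\mid\zeta}\hat f_1(\zeta/p)$. It vanishes unless $0<|\zeta|_\infty\le2PR$, and then it has at most $\log(2PR)$ terms. By the Cauchy–Schwarz inequality and Parseval's identity, $\sum_pf_1(p\theta)$ has squared norm at most $\delta|\mathcal P|\log(2PR)$.

The number of primes with $\{p\theta\}\in F$ therefore has mean $\delta|\mathcal P|$ and variance $O(\delta|\mathcal P|\log(GP))$. Chebyshev's inequality and $|\mathcal P|=\Omega(P/\log P)$ finish the proof. ∎

*Proof of Theorem 5.* Put $H=\ell^3$, $G=4H^{d+3}$ and $P=G^{2d+1}$. Define $y_d=1$ and $y_{t-1}=Hy_t-\frac12$ for $t=d,\dots,1$. The numbers $\alpha_t=y_t/(Hy_0)$ satisfy
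$$H^{-d-1}\le\alpha_d<\dots<\alpha_0=1/H,\qquad H\alpha_t-\alpha_{t-1}=\alpha_d/2.$$
Let $S=\{1,s_1,\dots,s_d,s_0\}$ have largest coin $s_0$. We may assume $s_0>\sqrt N$.

*(1) Choosing a modulus.* Apply Lemma 6 to each $G$-cube. For all $\theta$ outside a set of measure $o(1)$, every $G$-cube contains $\{p\theta\}$ for some prime $p\in[P,2P]$. For almost all $S$ we have $(s_1,\dots,s_d)=\lfloor s_0\theta\rfloor$ for such a $\theta$. We can then choose $p$ with
$$\|(p+1/H)s_t/s_0-\alpha_t\|\le1/G+p/s_0\qquad(1\le t\le d).$$
This inequality is automatic for $t=0$.

Put $z=\lfloor s_0/(p+1/H)\rfloor$ and $e_t=s_t\bmod z$. Since $s_t/z=(p+1/H)s_t/s_0+O(P^2/s_0)$, we get
$$|e_t/z-\alpha_t|\le H^{-d-3}\le\alpha_d/H^2\qquad(0\le t\le d).$$
Hence $e_d<\dots<e_0<z$ and $s_0=pz+e_0$. Define
$$u=e_d,\qquad r_t=He_t-e_{t-1}\quad(1\le t\le d),\qquad \sigma=He_0-z.$$
The estimates above give $0<r_t<u$ and $2^{\ell^2}<u\le N$. Also $\sigma=Hs_0-(Hp+1)z$, so $0\le\sigma\le Hp<2^\ell$.

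*(2) Applying Theorem 6.* The pair $(u,r)$ determines $e_0,\dots,e_d$. Together with $p$, $\sigma$ and the quotients $\lfloor s_t/z\rfloor\le p$, it determines $S$. So at most $\ell^{O(1)}2^{-\ell}N^{d+1}=o(N^{d+1})$ systems lead to an exceptional pair in Theorem 6. For every other $S$, let $W$ be the system given by that theorem.

*(3) Adding the top coins.* Give all coins of $W$ weight $2$. By Lemma 4 with $W'=\langle1\rangle$, we may lower the weight of $u$ to $1$.

Append $e_{d-1},\dots,e_0,z$ in turn, each with weight $1$. Lemma 3 applies each time with $M=H$, because the remainders $r_d,\dots,r_1,\sigma$ have greedy weight at most $4\ell^2<H$. Then add $2z,\dots,pz$ by Lemma 4.

The coins of weight $1$ are now $U=\{e_d,\dots,e_0,z,2z,\dots,pz\}$, and every $s_t$ lies in $U\cup(U+U)$. By Lemma 5, adding $U+U$ gives a completion of $S$. It has at most $|W|+|U|+|U|^2=|W|+\ell^{O(1)}$ coins. ∎

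## VI. Conclusion

For fixed $m\ge3$, Theorems 3 and 5 determine $\operatorname{comp}(S)$ asymptotically for almost all systems. The constant comes from Dirichlet's exponent $1+1/d$ for simultaneous approximation.

The worst case remains open. By Theorem 4 it exceeds the typical case when $m\ge4$. We do not know whether every system with three coins has a completion of size $O(\log\log N)$, or whether every system with $m$ coins has one of size $(\log\log N)^{O(1)}$. The complexity of finding a smallest completion is also open.

## Appendix: Proof of Theorem 6

The proof is recursive. Each round adds about $T$ coins and divides the logarithm of the problem size by about $\lambda^T$. Lemma 8 supplies many candidates for these coins, and Lemma 6 lets almost every input use one of them.

The *direction* of an integer vector $(n,a_1,\dots,a_d)$ with $n\ge1$ is $(a_1/n,\dots,a_d/n)$. Distances are measured in the maximum norm.

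**Lemma 7.** *Among the integer vectors with $1\le n\le Z$ and direction in $[0,1]^d$, the number of ordered pairs whose directions are within $\Delta$ is $O(Z^{2d+2}\Delta^d+Z^{d+1}\log2Z)$.*

*Proof.* Fix the first coordinates $n,n'$, and let $k=\gcd(n,n')$. The number $n'a_t-na_t'$ can take at most $2\Delta Z^2/k+1$ values, each for at most $k+1$ pairs $(a_t,a_t')$. This leaves at most $(4\Delta Z^2+2k)^d$ pairs of vectors. Now sum over $n,n'$, using $\sum_{n,n'}\gcd(n,n')^d\le\sum_{k\le Z}k^d(Z/k)^2$. ∎

For $K\ge8$, a *$K$-pattern of length $L$* is an integer sequence $v_0,\dots,v_L$ with $v_L=1$ and the following property. For each $1\le i\le L$ there is an integer $M_i\ge K$ such that $M_iv_i-v_{i-1}$ is a sum of at most $M_i/4$ terms from $v_{i+1},\dots,v_L$, with repetitions allowed.

Downward induction gives $v_{i-1}\ge\frac34M_iv_i$, so a pattern is positive and decreasing. Its *head* is $(v_0,\dots,v_d)$.

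**Lemma 8.** *Let $T$ be a large integer, and let $K$ be an integer with $2^{8T}\le\log K\le2^{11T}$. Put $Q=K^{d(\lambda^T-1)}$. The $K$-patterns of length $d+T$ with $v_0\le K^{d+1}Q$ have at least $Q^{d+1}/K$ distinct heads.*

*Proof.* Put $X_j=K^{\lambda^{j-1}}$ and $Q_j=X_1\cdots X_j$. Then $Q_0=1$, $Q_T=Q$ and $Q_j=KQ_{j-1}^\lambda$. Starting from $q_0=(1,0,\dots,0)\in\mathbb Z^{d+1}$, define
$$q_j=M_jq_{j-1}-\sum_{i=1}^{j-1}b_{ij}q_{i-1}+(0,a_j)\qquad(1\le j\le T),\tag{1}$$
where the integer parameters range over
$$M_j\in[2X_j,3X_j],\qquad b_{ij}\in\Big[0,\frac{X_i}{4T}\Big],\qquad a_j\in\Big[0,\frac K{4T}\Big]^d.$$
Let $n_j$ be the first coordinate of $q_j$, and let $\theta_j$ be its direction.

*(1) Sizes.* Induction on $j$ gives
$$\sum_{i\le k}b_{ij}n_{i-1}\le n_k/4\quad(k<j),\qquad X_jn_{j-1}\le n_j\le3X_jn_{j-1}.$$
In particular $Q_j\le n_j\le3^TQ_j$. Given $q_0,\dots,q_{j-1}$, the first inequality lets us read $M_j,b_{j-1,j},\dots,b_{1j}$ successively from $n_j$. Then $q_j$ determines $a_j$. So different choices at step $j$ give different vectors $q_j$. The number of these choices is
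$$C_j\ge K^dQ_j\,2^{-O(T^2)}.$$

*(2) Directions.* By (1),
$$n_j(\theta_j-\theta_{j-1})=a_j+\sum_{i<j}b_{ij}n_{i-1}(\theta_{j-1}-\theta_{i-1}).$$
We claim that $\theta_j-\theta_{j-1}\in[0,K/(2n_j)]^d$. If this holds at the earlier steps, then $\theta_{j-1}-\theta_{i-1}\in[0,K/n_i]^d$. Each of the $j$ terms on the right then lies in $[0,K/(4T)]^d$, which proves the claim. Since $n_1\ge2K$, it also follows that $\theta_j\in[0,\frac12]^d$.

*(3) Counting.* Let $R_j$ be the number of distinct vectors $q_j$. Fix one sequence of choices for each possible $q_{j-1}$, and extend it in all $C_j$ ways. If two of the vectors $q_{j-1}$ produce the same $q_j$, their directions are within $K/Q_j=Q_{j-1}^{-\lambda}$.

By Lemma 7 and $\log Q=2^{O(T)}$, there are at most $2^{O(T)}Q_{j-1}^{d+1}$ such ordered pairs. Each pair shares at most $C_j$ vectors $q_j$. The Cauchy–Schwarz inequality gives
$$R_j\ge\frac{(R_{j-1}C_j)^2}{2^{O(T)}Q_{j-1}^{d+1}C_j}.$$
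Put $\delta_j=R_j/Q_j^{d+1}$. Since $Q_j^d=K^dQ_{j-1}^{d+1}$, we obtain $\delta_j\ge2^{-O(T^2)}\delta_{j-1}^2$. As $\delta_0=1$, this yields $\delta_T\ge2^{-O(T^22^T)}\ge1/K$.

*(4) Passing to patterns.* Define
$$w_T=1,\qquad w_{i-1}=M_iw_i-\sum_{j>i}b_{ij}w_j,\qquad r=\sum_ja_jw_j.$$
Multiplying (1) by $w_j$ and summing over $j$ gives $q_T=(w_0,r)$.

Put $v_{d+i}=w_i$ for $0\le i\le T$, and $v_{t-1}=Kv_t-r_t$ for $t=d,\dots,1$. We have $\sum_jb_{ij}\le M_i/4$, and each $r_t$ is a sum of at most $K/4$ terms from $w_1,\dots,w_T$. So $v$ is a $K$-pattern. Its head determines $q_T$, and $v_0\le K^dn_T\le K^{d+1}Q$. ∎

We now describe one round. Let $2^{\ell^2}<u\le N$, and put
$$\kappa=2(d+1)^2+5,\qquad T=\Big\lfloor\frac{\log\log u}{10}\Big\rfloor.$$
Note that $T$ is large when $N$ is. Let $K$ be the largest power of $8$ with $K^{d\lambda^T+2\kappa+4}\le u$. Put $P=K^\kappa$ and $Q=K^{d(\lambda^T-1)}$.

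We have $\log K=\Theta(\lambda^{-T}\log u)$ and $\lambda\le2$. Hence Lemma 8 applies, and $\log K\ge\ell^{3/2}$. Since $8^{d\lambda^T+2\kappa+4}\le K$, the maximality of $K$ gives
$$K^{d+4}P^2Q\le u<K^{d+5}P^2Q.\tag{2}$$

Call $r\in\{0,\dots,u-1\}^d$ *$(u,n,h)$-good* if there is a canonical system with largest coin $u$ and at most $n$ coins in which each $r_t$ is a sum of at most $h$ coins.

**Lemma 9.** *Suppose that for each prime $p\in[P,2P]$, all but a fraction at most $\varepsilon$ of the vectors in $\{0,\dots,p-1\}^d$ are $(p,n,h)$-good. Then all but a fraction at most $2\varepsilon+1/K$ of the vectors in $\{0,\dots,u-1\}^d$ are $(u,\,n+T+O(\ell),\,h+2)$-good, by means of systems containing $1,2,4,\dots,2^\ell$.*

*Proof.* *(1) The target set.* Put $G=\lfloor u/(128P^2)\rfloor$. To each head from Lemma 8, assign a $4G$-cube all of whose points $\varphi$ satisfy
$$\frac5{4G}\le\varphi_t-\frac{v_t}{v_0}\le\frac2G\qquad(1\le t\le d).\tag{3}$$
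Let $F$ be the union of these cubes, and let $\delta$ be its measure.

Heads with the same cube have directions within $1/G$. Apply Lemma 7 with $Z=K^{d+1}Q$. By (2), $G\le K^{d+5}Q$, so $Z^{d+1}G^{-d}\ge\log2Z$ for large $T$. Hence there are $O(Z^{2d+2}G^{-d})$ such pairs. By the Cauchy–Schwarz inequality, the number of distinct cubes is $\Omega(G^dK^{-2-2(d+1)^2})$. Therefore $\delta\ge K^2/P$.

*(2) Choosing a prime.* Take $\theta$ uniform in $[0,1)^d$, so that $r=\lfloor u\theta\rfloor$ and $\psi=\{2\theta\}$ are uniform. Let $\mathcal P$ be the set of primes in $[P,2P]$. For each $p\in\mathcal P$, the vectors $r'=\lfloor p\psi\rfloor$ and $\varphi=\{p\psi\}$ are independent and uniform.

By Lemma 6, with probability at least $1-1/K$ there are at least $\delta|\mathcal P|/2$ primes with $\varphi\in F$. The expected number of primes for which $\varphi\in F$ but $r'$ is not $(p,n,h)$-good is at most $\varepsilon\delta|\mathcal P|$. By Markov's inequality, with probability at least $1-2\varepsilon-1/K$ some prime has both $\varphi\in F$ and $r'$ good.

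Fix such $\theta$ and $p$, a system $W'$ showing that $r'$ is good, and a pattern $v$ satisfying (3). It remains to show that $r$ is good. Put
$$z=\lceil u/(2p)\rceil+1,\qquad \sigma=2pz-u,\qquad Y=z/G.$$
Then $2P\le\sigma<8P$, $u/(4P)\le z\le u/P$, and $32P\le Y\le256P$. Define integers $e_t$ by
$$r_t=\lfloor2\theta_t\rfloor\,pz+r_t'z+e_t.\tag{4}$$
Since $u\theta_t=2pz\theta_t-\sigma\theta_t$, we have $z\varphi_t-8P\le e_t\le z\varphi_t$. With $\mu=z/v_0$, inequality (3) gives
$$Y\le e_t-\mu v_t\le2Y.$$

*(3) The small coins.* Let $b=K^{1/3}$, which is a power of $2$ exceeding $2^\ell$. Let $\tau=1024\sigma\ge8Y$, and put
$$B=\langle1,2,4,\dots,2^\ell,\ b,b^2,\dots,b^{3\kappa-2},\ \sigma,\ \tau\rangle.$$
Every coin above $1$ except $\sigma$ is a multiple of its predecessor. Moreover $2b^2\le\sigma/b^{3\kappa-2}<8b^2$, and every amount below $b^{3\kappa-2}$ is a sum of at most $3\kappa b<2b^2$ coins. So $B$ is canonical by Lemma 3. Every amount below $\tau$ is a sum of at most $1024+8b^2+3\kappa b\le K/8$ coins of $B$.

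*(4) The pattern coins.* Put $L=d+T$. Define $w_0=z$, $w_t=e_t$ for $1\le t\le d$, and $w_i=\lceil\mu v_i+Y\rceil$ for $d<i\le L$. Thus
$$w_i=\mu v_i+\xi_i,\qquad \xi_0=0,\qquad Y\le\xi_i\le2Y\quad(i\ge1).$$
By (2), $\mu\ge K^3P/4\ge K\tau$. Hence $w_0>\dots>w_L\ge K\tau$, and Lemma 3 lets us append $w_L$ to $B$ with $M=\lceil w_L/\tau\rceil\ge K$.

Suppose that $w_L,\dots,w_i$ have been appended, where $i\ge1$. The pattern gives $M_iv_i-v_{i-1}=\sum_{j\in J}v_j$ for a multiset $J$ of at most $M_i/4$ indices greater than $i$. Therefore
$$M_iw_i-w_{i-1}=\sum_{j\in J}w_j+\rho,\qquad \rho=M_i\xi_i-\xi_{i-1}-\sum_{j\in J}\xi_j.$$
The number $\rho$ is an integer, and
$$0\le M_iY/2-2Y\le\rho\le2M_iY\le M_i\tau/4.$$
So $M_iw_i-w_{i-1}$ is a sum of at most $M_i/4+M_i/4+K/8<M_i$ coins, and Lemma 3 lets us append $w_{i-1}$. We end with a canonical system whose largest coin is $z$.

*(5) The large coins.* Add $zW'$ by Lemma 4, with all weights equal to $1$. The largest coin is now $pz<u$. Since $2pz-u=\sigma$ is a single coin, Lemma 3 lets us append $u$.

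The resulting canonical system has at most $n+T+O(\ell)$ coins. By (4), each $r_t$ is a sum of at most $h+2$ of them. ∎

*Proof of Theorem 6.* Write $\Lambda(u)=\log_\lambda\log u$ for $u\ge2$.

If $u\le2^{\ell^2}$, use the coins $u,\lceil u/2\rceil,\lceil u/4\rceil,\dots,1$. They form a canonical system by Lemma 3 with $M=2$. The greedy representation of an amount below $u$ uses each coin at most once. So every vector is $(u,\ell^2+1,\ell^2+1)$-good.

For larger $u$, Lemma 9 reduces the problem to primes $p$ with $\log p=\Theta(\log K)$, so that
$$\Lambda(p)=\Lambda(u)-T+O(1).$$
Since $T=\Theta(\Lambda(u))$, each round shrinks $\Lambda$ by a constant factor. Starting from $u\le N$, every branch of the recursion reaches the base case within $O(\ell)$ rounds.

Suppose that every branch from $u$ has at most $k$ rounds. By Lemma 9 and induction on $k$, all but a fraction at most $(2^k-1)2^{-\ell^{3/2}}$ of the vectors are
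$$\big(u,\ \Lambda(u)+\ell^2+1+Ck\ell,\ \ell^2+1+2k\big)\text{-good},$$
where $C$ depends only on $d$. For $k=O(\ell)$ and large $N$, the exceptional fraction is below $2^{-\ell}$, and the bounds in items 2 and 3 hold. The outermost round supplies the coins $1,2,4,\dots,2^\ell$. ∎
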